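\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\LGUPA}{L_{\mathrm{GUPA}}}

\title{Contrastive Learning with Stationary Images:\\ the InfoNCE Optimum over All Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a deep network trained with InfoNCE on stationary images find anything better than sinusoids? Torralba and Weiss derived sinusoidal filters and waterfilling as the optimum among one-layer CNNs, for a Gaussian surrogate of this loss. We remove the restrictions on both the architecture and the loss. For Gaussian stationary images augmented by cyclic crop plus noise, jitter and blur, we compute the minimum of InfoNCE itself over all measurable encoders, at every batch size, including its first correction term for large images and embeddings. A one-layer CNN with sinusoidal filters attains this value, and every encoder that nearly attains it is close to such a CNN. The weights follow a waterfilling rule with two levels, and on large images they must use more frequencies than there are outputs. The same type of CNN is asymptotically minimax over stationary datasets whose DFT coefficients obey a central limit theorem.
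\end{abstract}

Contrastive learning (CL) trains an encoder to match two augmented views of an image against views of other images \citep{oord,chen}. It produces useful features even when the training images are synthetic noise \citep{baradad}. \citet{tw} explained this by computing what a simple network should learn from stationary images. Their network has one convolutional layer, a squaring nonlinearity, global average pooling and a linear projection to $K$ dimensions. Their main result (their Theorem~3.2) concerns cyclic crop plus noise, linear jitter and blur. It states that this network is optimized by measuring the power in $K$ frequencies, with weights given by waterfilling.

As they point out, the result has three limitations. The network is compared only with networks of the same shape. The loss is a surrogate, $\LGUPA$, which agrees with InfoNCE for Gaussian embeddings and infinite batches, whereas the power in one frequency is exponentially distributed. Finally, the optimum need not be unique.

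Other work addresses unrestricted encoders from different directions. For losses based on second moments, the optimal features are eigenfunctions of the operator that relates the two views \citep{haochen,balestriero,johnson}. \citet{klindt} use Hermite polynomials to show that, for Gaussian latents and a Gaussian constraint on the embedding, the optimal encoder is linear in the latents and near-optimal ones are nearly so. For InfoNCE, \citet{wang} describe the optimum when perfect alignment is possible, which noise rules out. \citet{betser} bound the alignment by a maximal correlation, and obtain Gaussian embeddings under further assumptions on the alignment that is attained. To our knowledge, the InfoNCE optimum for noisy views of stationary images has not been determined.

We determine it in the model that underlies the calculation of Torralba and Weiss, where the DFT coefficients are independent and Gaussian. We show that:
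\begin{itemize}
\item Over all measurable encoders into the unit sphere, the minimum of InfoNCE is $L_0+2t\alpha\Delta$ up to an explicit error. Here $L_0$ and $\alpha$ are constants, and $\Delta$ is the value of a waterfilling problem. For large images and embeddings $\Delta$ is small and the error is of lower order. A one-layer CNN with sinusoidal filters attains this value (theorems~\ref{thm:main} and~\ref{thm:large}).
\item Every encoder that comes close to the minimum is close to such a CNN, and its covariance has nearly the predicted spectrum.
\item On large images, every encoder that reads only $K$ frequencies is suboptimal for InfoNCE once $K$ is large. For $\LGUPA$ with crop plus noise, in contrast, $K$ sinusoids are exactly optimal among all encoders (theorem~\ref{thm:gupa}).
\item The CNN attains the same limiting loss on non-Gaussian stationary images that obey a central limit theorem, so it is asymptotically minimax over this class.
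\end{itemize}

\section{The InfoNCE Loss and its Optima}

Let $v,v^+$ be two views of a random image, independent and identically distributed given the image. Let $v^{(1)},\dots,v^{(M)}$ be views of $M\ge1$ further independent images. For a function $f$ of a view we write $f,f^+,f^{(i)}$ for its values on these views. The Euclidean norm is $|\cdot|$, the $L^\beta$ norm is $\|\cdot\|_\beta$, and $\langle f,f'\rangle=\E[f\cdot f']$.

A \emph{representation} is any measurable map $y$ from views to the unit sphere of $\R^K$. Its covariance is $\Sigma_y$, and its InfoNCE loss at inverse temperature $t>0$ is
\[
L(y)=\E\left[-\log\frac{e^{-t|y-y^+|^2}}{e^{-t|y-y^+|^2}+\sum_{i=1}^M e^{-t|y-y^{(i)}|^2}}\right].
\]
Let $Tf=\E[f^+\mid v]-\E f$. This operator is self-adjoint and positive semidefinite on $L^2$. Fix $\mu\in(0,1)$, which will be its largest eigenvalue, and define
\[
L_0=\log(1+Me^{-2t\mu}),\qquad \alpha=\frac{M}{M+e^{2t\mu}},\qquad D(f)=\langle f,(\mu-T)f\rangle .
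\]
Give the positive view the weight $\nu_0=1-\alpha$ and each negative the weight $\nu_i=\alpha/M$. Put
\[
s_0=2t(y\cdot y^+-\mu),\qquad s_i=2t\,y\cdot y^{(i)},\qquad
\Psi(s)=\log\sum_{i=0}^M\nu_ie^{s_i}-\sum_{i=0}^M\nu_is_i .
\]

\begin{theorem}\label{thm:split}
Every representation satisfies $L(y)=L_0+2t\alpha D(y)+\E\Psi(s)$. Moreover $\E\Psi(s)\ge c\|\Sigma_y\|_F^2$, where $c>0$ depends only on $t$.
\end{theorem}

\begin{proof}
On the sphere the integrand of $L$ equals $L_0-s_0+\sum_i\nu_is_i+\Psi(s)$. The two middle terms have total expectation $2t\alpha(\mu-\E[y\cdot y^+]+|\E y|^2)=2t\alpha D(y)$.

By Taylor's formula, $\Psi(s)=\int_0^1(1-\tau)\Var_{\nu^\tau}(s)\,d\tau$, where $\nu_i^\tau\propto\nu_ie^{\tau s_i}$. Since $|s_i|\le4t$, we have $e^{-8t}\le\nu_i^\tau/\nu_i\le e^{8t}$, so $\Psi(s)\ge\frac12e^{-8t}\Var_\nu(s)$. The $s_i$ are independent given $v$. Therefore
\[
\E\Var_\nu(s)=\sum_{i<j}\nu_i\nu_j\E(s_i-s_j)^2\ge\sum_{i\ge1}\nu_i(1-\nu_i)\,\E\Var(s_i\mid v)=4t^2\alpha\Big(1-\frac\alpha M\Big)\E[y^T\Sigma_yy].
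\]
Finally $\E[y^T\Sigma_yy]\ge\|\Sigma_y\|_F^2$, $\alpha/M\le\frac12$ and $\alpha\ge(1+e^{2t})^{-1}$.
\end{proof}

Expanding InfoNCE into a linear term and a variance is a known device \citep{li}. We keep the remainder $\Psi$ exact, because its convexity will let us handle encoders for which the expansion is not valid.

\subsection{Waterfilling with Two Levels}

We will reduce InfoNCE to the following problem. Let $\mu=\mu_1\ge\dots\ge\mu_m\ge0$, $K\le m$ and $A,B>0$. A \emph{weight matrix} is a matrix $W\in\R^{K\times m}$ with $\|W\|_F=1$. Let $p_j=|W_j|^2$ be the squared norm of column $j$, and let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $WW^T$. Define
\begin{equation}\label{eq:F}
F(W)=\sum_j(\mu-\mu_j)p_j+A|\lambda|^2+B|p|^2,\qquad \Delta=\min_WF(W).
\end{equation}

\begin{theorem}\label{thm:water}
There are levels $w\in\R$ and $\ell\ge0$ for which both of the vectors
\begin{equation}\label{eq:water}
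p_j^*=\left[\min\left\{\frac{\mu_j-w}{2A+2B},\ \frac{\mu_j-w-2A\ell}{2B}\right\}\right]_+\ (j\le m),\qquad
\lambda_i^*=\max\{p_i^*,\ell\}\ (i\le K)
\end{equation}
sum to one. Some weight matrix has $(p,\lambda)=(p^*,\lambda^*)$, it minimizes $F$, and every weight matrix satisfies
\begin{equation}\label{eq:growth}
F(W)\ge\Delta+A|\lambda-\lambda^*|^2+B|p-p^*|^2 .
\end{equation}
\end{theorem}

\begin{proof}
For each $\ell$ a unique $w$ gives $\sum_jp_j^*=1$, and this $w$ is continuous in $\ell$. The sum $\sum_i\lambda_i^*$ is then at most one at $\ell=0$ and at least one at $\ell=1/K$, so the levels exist.

By the Schur--Horn theorem \citep{horn}, applied to $W^TW$, two probability vectors $p$ and $\lambda$ (the latter nonincreasing) come from a weight matrix if and only if any $i\le K$ entries of $p$ sum to at most $\lambda_1+\dots+\lambda_i$. This holds for $(p^*,\lambda^*)$, since $p^*$ is nonincreasing and $\lambda_i^*\ge p_i^*$.

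Since $F$ is quadratic in $(p,\lambda)$, it remains to show that its linear part at $(p^*,\lambda^*)$,
\[
\Lambda=\sum_j(\mu-\mu_j+2Bp_j^*)(p_j-p_j^*)+2A\sum_i\lambda_i^*(\lambda_i-\lambda_i^*),
\]
is nonnegative. Put $c_j=[p_j^*-\ell]_+$, which is nonincreasing. It vanishes for $j>K$, since otherwise $\sum_i\lambda_i^*=\sum_{i\le K}p_i^*<1$. Equation~\ref{eq:water} says that $2Bp_j^*+2A(\ell+c_j)\ge\mu_j-w$, with equality when $p_j^*>0$. Also $\lambda_i^*=\ell+c_i$ and $c_i\lambda_i^*=c_ip_i^*$. All four vectors sum to one, so
\[
\Lambda\ge-2A\sum_jc_j(p_j-p_j^*)+2A\sum_{i\le K}c_i(\lambda_i-\lambda_i^*)=2A\sum_{i\le K}c_i(\lambda_i-p_i).
\]
The last sum is nonnegative by summation by parts and the Schur--Horn inequalities.
\end{proof}

The levels decide which features are used and which of them get an output direction of their own. The other features in use share the remaining directions, all of which have variance $\ell$. This split into large vectors and a tight frame is familiar from signature design and frame theory, where $p$ is prescribed \citep{viswanath,casazza,massey}. Here $p$ is optimized as well.

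\section{Statistics of Augmented Images}\label{sec:images}

Let $x$ be a zero-mean Gaussian $n\times n$ image that is stationary under cyclic shifts. Write $x^F[k]$ for its unitary DFT and $g(k)=\E|x^F[k]|^2$. We use the augmentations of \citet{tw}, applied to both views in the order of \citet{chen}: first the crop (a cyclic shift plus noise), then jitter, then blur. That is,
\[
z=Sx+\eta,\qquad u=h\star(az+b).
\]
Here $S$ is a uniformly random cyclic shift and $\eta$ is white Gaussian noise of variance $\sigma^2>0$. The triple $\theta=(a,b,h)$ has any distribution with $a\ne0$, and $x,S,\eta,\theta$ are independent.

A network sees only $u$, and so will the network that attains our upper bound. For the lower bounds we let the representation see more, and take the view to be $v=(z,\theta)$.

Let $\rho_k=g(k)/(g(k)+\sigma^2)$. Choose one frequency from each pair $\{k,-k\}$ with $k\ne-k$, and list these as $k_1,\dots,k_m$ in order of decreasing $\rho_k$. Put
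\[
\mu_j=\rho_{k_j}^2,\qquad \mu=\mu_1,\qquad I_j=\frac{|z^F[k_j]|^2}{g(k_j)+\sigma^2},\qquad \xi_j=I_j-1,\qquad \chi_j=\tfrac12I_j^2-2I_j+1 .
\]
We assume throughout that $K\le m$, that $\mu>0$, and that $\rho_k\le\mu^{3/2}$ at the (at most four) frequencies with $k=-k$. The last condition is automatic when $n$ is odd and each image has its mean removed. Let $V$ be the span of the $\xi_j$.

\begin{theorem}\label{thm:gap}
The pairs $(I_j,I_j^+)$ are independent, the $I_j^+$ are independent given $v$, and each $I_j$ is exponential with mean one. The functions $\xi_j$, $\chi_j$ and $\xi_i\xi_j$ $(i<j)$ are orthonormal eigenfunctions of $T$, with eigenvalues $\mu_j$, $\mu_j^2$ and $\mu_i\mu_j$. On $V^\perp$ we have $T\le\mu^{3/2}$. In particular $D\ge0$.
\end{theorem}

\begin{proof}
Shifts change only phases, so $I_j$ and $I_j^+$ can be computed from $x+\eta$ and $x+\eta^+$. The normalized real Fourier coordinates of these two images form independent pairs of standard normals with correlations $\rho_k$. Given $x+\eta$, the $I_j^+$ are independent and the law of $I_j^+$ depends only on $I_j$. This proves the first sentence.

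Let $T_0$ be the conditional expectation operator of the pair $(x+\eta,x+\eta^+)$. By Mehler's formula \citep{janson}, the products of Hermite polynomials in the coordinates form an orthogonal eigenbasis of $T_0$, and a factor of degree $i$ at frequency $k$ contributes $\rho_k^i$ to the eigenvalue. Let $\mathcal H_i$ be the span of the products of total degree $i$. We have $T=\Pi T_0\Pi$, where $\Pi$ is the orthogonal projection that averages over $\theta$ and over shifts and subtracts the mean.

Up to sign, $\xi_j$ and $\chi_j$ are the first two nonconstant Laguerre polynomials of $I_j$. By rotational symmetry they are orthogonal to all polynomials of lower degree in the two coordinates of $k_j$. So they lie in $\mathcal H_2$ and $\mathcal H_4$, which gives the stated eigenvalues.

Shifts act orthogonally on the coordinates, so $\Pi$ preserves each $\mathcal H_i$. A shift multiplies $z^F[k]$ by a character of frequency $k$, and $z^F[k]z^F[k']$ by one of frequency $k+k'$. Hence the invariant part of $\mathcal H_1$ is spanned by $z^F[0]$, and that of $\mathcal H_2$ by the centered powers $|z^F[k]|^2$. Apart from the $\xi_j$, these involve frequencies with $k=-k$, and have eigenvalue at most $\mu^{3/2}$ by assumption. For $i\ge3$ we have $T_0\le(\max_k\rho_k)^3=\mu^{3/2}$ on $\mathcal H_i$.
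\end{proof}

This is the Hermite argument used by \citet{klindt}, with the difference that random shifts remove the linear features. \citet{sprekeler} gave a related analysis of translation-invariant features in slow feature analysis.

\section{Optimal Representations among All Encoders}

Cyclic convolution with a sinusoid of frequency $k_j$, followed by squaring and global average pooling, gives a fixed multiple of $|u^F[k_j]|^2$. So the CNN of Torralba and Weiss can compute any linear function of
\[
\phi_j=\frac{|u^F[k_j]|^2}{g(k_j)+\sigma^2}.
\]
We first record what theorem~\ref{thm:gap} implies for their loss. With $\epsilon=1/(2t)$, and with the sphere replaced by the constraint $\Tr\Sigma_y=1$, it is
\[
\LGUPA=t\,\E|y-y^+|^2+\Tr U(\Sigma_y),\qquad U(p)=-\tfrac12\log(p+\epsilon)-\tfrac12\,\frac p{p+\epsilon}.
\]

\begin{theorem}\label{thm:gupa}
Suppose the augmentation is cyclic crop plus noise, and $\mu_K\ge\mu^{3/2}$. Let $p$ minimize $\sum_{i\le K}[2t(1-\mu_i)p_i+U(p_i)]$ over probability vectors. Then $y_i=\sqrt{p_i}\,\phi_i$ minimizes $\LGUPA$ over all square-integrable encoders into $\R^K$ with $\Tr\Sigma_y=1$.
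\end{theorem}

\begin{proof}
After centering and rotating, any encoder has coordinates $\sqrt{p_i'}\,\psi_i$, with $p'$ nonincreasing and the $\psi_i$ orthonormal. Its loss is $\sum_i[2t(1-\langle\psi_i,T\psi_i\rangle)p_i'+U(p_i')]$. The $K$ largest eigenvalues of $T$ are $\mu_1,\dots,\mu_K$, so Ky Fan's principle gives $\sum_{i\le j}\langle\psi_i,T\psi_i\rangle\le\sum_{i\le j}\mu_i$ for $j\le K$. By summation by parts, replacing $\psi_i$ by $\xi_i$ does not increase the loss. Finally $\phi_i=\xi_i+1$, because $u=z$.
\end{proof}

For a continuous power spectrum and fixed $K$, the condition on $\mu_K$ holds for all large images. The simple CNN is not invariant to noise, yet no other network has a smaller loss.

\subsection{Optimal Representations for InfoNCE with More Augmentations}

For InfoNCE an eigenvalue argument is not enough. Features in $V$ do not have constant norm, and the cost of normalizing them is of the same order as the effects that determine the weights. Accounting for this cost leads to equation~\ref{eq:F} with the constants
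\begin{equation}\label{eq:AB}
\begin{aligned}
A&=t(1-\alpha/M)+\tfrac12\mu(1-\mu^2)+t(1-\alpha)(1-\mu^2)^2,\\
B&=\tfrac12\mu(1-\mu)(3+\mu)+t(1-\alpha)\mu(1-\mu)^2(4+\mu).
\end{aligned}
\end{equation}
From now on $F,\Delta,p^*,\lambda^*$ refer to these values. For a weight matrix $W$, and a set $J$ of indices that contains those of its nonzero columns, define
\[
y_W=\frac{W\xi}{|W\xi|},\qquad
\tilde y_W=\frac{\sum_{j\in J}W_j(\phi_j-\bar\phi)}{\big|\sum_{j\in J}W_j(\phi_j-\bar\phi)\big|},\qquad
\bar\phi=\frac1{|J|}\sum_{j\in J}\phi_j ,
\]
where $0/0$ is a fixed unit vector. Both are one-layer sinusoid CNNs with a normalized output. The first has a bias and is applied to $z$. The second has no bias, is applied to $u$, and is exactly invariant to jitter.

To measure the effect of blur, let $H$ be the transfer function of $h$. Choose any gain $\kappa=\kappa(h)>0$ and put
\[
|H(k_j)|^2=\kappa(1+\varepsilon_j),\qquad \zeta=\frac1{|J|}+\max_{j\in J}\E\,\varepsilon_j^2 .
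\]

\begin{theorem}[Main theorem]\label{thm:main}
In the setting of section~\ref{sec:images} there is a constant $C$, depending only on $t$ and on a lower bound for $\mu-\mu^{3/2}$, such that the following hold for every image size $n$, dimension $K$ and batch size $M$.
\begin{enumerate}
\item[(a)] Every representation satisfies $L(y)\ge L_0+2t\alpha\Delta-C\Delta^{5/4}$.
\item[(b)] If $J$ contains every $j$ with $p_j^*>0$, then some minimizer $W$ of $F$ satisfies
\[
L(\tilde y_W)\le L_0+2t\alpha\Delta+C\big(\Delta^{5/4}+\sqrt{\Delta\zeta}+\zeta\big).
\]
The network $y_W$ satisfies the same bound with $\zeta$ replaced by $0$.
\item[(c)] If a representation satisfies $L(y)\le L_0+2t\alpha\Delta+\gamma$ with $0\le\gamma\le1$, then there is a weight matrix $W$ with
\[
\E|y-y_W|^2+|p(W)-p^*|^2+|\lambda(\Sigma_y)-\lambda^*|^2\le C(\gamma+\Delta^{5/4}),
\]
where $\lambda(\Sigma_y)$ lists the eigenvalues of $\Sigma_y$ in decreasing order.
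\end{enumerate}
\end{theorem}

\begin{proof}
The proof rests on three results that are proved in the appendix. Theorem~\ref{thm:expand} computes the loss of a sinusoid CNN: $L(y_W)=L_0+2t\alpha F(W)+O(F(W)^{5/4})$. Theorem~\ref{thm:blur} bounds the cost of passing from $y_W$ to $\tilde y_W$. Together they give (b).

The main step is theorem~\ref{thm:lower}. For any representation, with excess loss $\cE=L(y)-L_0\ge0$, it provides a weight matrix $W$ such that
\[
\cE\ge2t\alpha F(W)+c\,\E|y-y_W|^2-C\cE^{5/4},\qquad |\lambda(\Sigma_y)-\lambda(W)|\le C\cE .
\]
Part (a) is trivial if $\cE>2t\alpha\Delta$, and otherwise follows from $F(W)\ge\Delta$. In (c), $\Delta$ and $\cE$ are bounded and $\cE^{5/4}\le C(\gamma+\Delta^{5/4})$, so the claim follows from equation~\ref{eq:growth}.
\end{proof}

The term $A|\lambda|^2$ in $F$ favors a white covariance, as the uniformity term of $\LGUPA$ does. The term $B|p|^2$ has no counterpart there. It arises because the power in a single frequency has heavier tails than a Gaussian, and it rewards outputs that pool many frequencies. If at most $K$ of the $p_j^*$ are positive, then $\lambda_i^*=p_i^*$ and we recover one frequency per output, up to a rotation. Otherwise the outputs mix frequencies.

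The subtraction of $\bar\phi$ is a second difference. \citet{tw} treat the alignment matrix of the powers as diagonal for jitter and blur. Because powers have nonzero means, it also has off-diagonal entries, equal to $\E(1-a^2)^2g(k)g(k')$ for contrast jitter in their setting. Our network removes the common gain by comparing each power with the average.

\subsection{Large Images and Non-Gaussian Datasets}

We now show that the error terms are of lower order for large images. Let $G\ge0$ be a continuous even function on $[-\pi,\pi]^2$ with a positive maximum at the origin. Let $n$ be odd, $g(0)=0$, and $g(k)=G(2\pi k/n)$ otherwise. Let the blur be any random nonnegative kernel of sum one on $\mathbb Z^2$, wrapped around the image. The law of this kernel and the noise level $\sigma$ do not depend on $n$.

Call a sequence of stationary image distributions with this spectrum \emph{regular} if, for any fixed nonzero frequencies that are distinct up to sign, the variables $x^F[k]/\sqrt{g(k)}$ converge jointly in law to independent standard complex Gaussians. This is a joint form of the property that \citet{tw} take from \citet{peligrad}. By the Lindeberg theorem it holds, for example, for filtered i.i.d.\ noise of any distribution with finite variance.

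\begin{theorem}\label{thm:large}
The constants below may depend on $t$, $G$ and $\sigma$, and in (b) on the bound for the blur.
\begin{enumerate}
\item[(a)] Fix $K\ge2$ and $M$, and let $n\to\infty$. There are sinusoid CNNs with $K^2$ filters whose loss on every regular dataset is at most
\[
L_0+2t\alpha A/K+CK^{-5/4}+o(1).
\]
On the Gaussian dataset every representation has loss at least $L_0+2t\alpha A/K-CK^{-5/4}$. Every representation that reads only $K$ of the coefficients $u^F[k_j]$ has loss at least $L_0+2t\alpha(A+B)/K-CK^{-5/4}$ on that dataset.
\item[(b)] Suppose also that $G(0)-G(\omega)\asymp|\omega|^2$ and that $\sum_\tau|\tau|^2h[\tau]$ is bounded. For Gaussian images, all large $n$, and all $K\le m$ and $M$, the number of $j$ with $p_j^*>0$ is of order $n$, and
\[
\Delta\asymp\frac1K+\frac1n,\qquad \inf_yL(y)=L_0+2t\alpha\Delta+O(\Delta^{7/6}).
\]
A sinusoid CNN $\tilde y_W$ attains the infimum to this accuracy.
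\end{enumerate}
\end{theorem}

\begin{proof}
In (a), each output is a signed sum of $K$ whitened powers at low frequencies, where the blur is nearly flat. In (b), we take $|J|\approx n^{4/3}$ in theorem~\ref{thm:main}. The full proof is in appendix~\ref{app:large}.
\end{proof}

Part (a) is a minimax statement. One CNN, designed without knowing more about the images than their power spectrum, achieves on every regular dataset a loss that no architecture can improve on for all of them, up to $O(K^{-5/4})$. It also shows that reading only $K$ frequencies multiplies the excess loss by at least $1+B/A$ as $K\to\infty$. For $t=1$, $\mu=\frac12$ and a large batch, this factor is about $1.37$.

\section{Limitations and Extensions}

The lower bound and the uniqueness statement are proved for Gaussian images. For other stationary datasets we prove only the minimax statement, and we do not expect more in general: with binary pixels, for instance, a deeper network could denoise by thresholding. We also assume cyclic crops, filters as large as the image, and noise that is added before jitter and blur.

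Theorem~\ref{thm:main} is informative when $\Delta$ is small at a fixed temperature. Our constant grows exponentially with $t$, and we do not claim that the exponent $5/4$ is sharp. The constant in (a) and (c) also diverges as $\mu\to1$, which happens for an unbounded spectrum such as an exact power law. The constant in (b) depends only on $t$, and $L\ge L_0$ always holds, so in that case the CNN is still within $O(\Delta+\zeta)$ of the optimum.

For such spectra, higher-order features do compete with the powers. If $g(k)\propto|k|^{-2}$, then $\rho_k=(1+s|k|^2)^{-1}$ for some $s>0$. The bispectrum feature $\mathrm{Re}\big(z^F[1,0]\,z^F[0,1]\,\overline{z^F[1,1]}\big)$ has eigenvalue $(1+s)^{-2}(1+2s)^{-1}$. For $s\le5$ this exceeds $\mu_5=(1+4s)^{-2}$. Finding the InfoNCE optimum in this regime remains open, as does the question of whether gradient descent reaches the optima described here.

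\section{Conclusion}

We asked whether the sinusoids and partial whitening found by Torralba and Weiss are consequences of a shallow network and a surrogate loss. For large Gaussian stationary images with a continuous spectrum and a large embedding, they are not. They minimize InfoNCE over all encoders up to a lower-order error, and every near-minimizer approximately computes them. The exact loss does change the weights: the waterfilling gains a second level, and outputs pool many frequencies.

\begin{thebibliography}{99}
\bibitem[Balestriero and LeCun(2022)]{balestriero} R.~Balestriero and Y.~LeCun. Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. \emph{NeurIPS}, 2022.
\bibitem[Baradad et~al.(2021)]{baradad} M.~Baradad, J.~Wulff, T.~Wang, P.~Isola and A.~Torralba. Learning to see by looking at noise. \emph{NeurIPS}, 2021.
\bibitem[Betser et~al.(2026)]{betser} R.~Betser, E.~Gofer, M.~Y. Levi and G.~Gilboa. InfoNCE induces Gaussian distribution. \emph{ICLR}, 2026. arXiv:2602.24012.
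\bibitem[Casazza et~al.(2006)]{casazza} P.~Casazza, M.~Fickus, J.~Kova\v{c}evi\'c, M.~Leon and J.~Tremain. A physical interpretation of tight frames. In \emph{Harmonic Analysis and Applications}. Birkh\"auser, 2006.
\bibitem[Chen et~al.(2020)]{chen} T.~Chen, S.~Kornblith, M.~Norouzi and G.~Hinton. A simple framework for contrastive learning of visual representations. \emph{ICML}, 2020.
\bibitem[HaoChen et~al.(2021)]{haochen} J.~Z. HaoChen, C.~Wei, A.~Gaidon and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}, 2021.
\bibitem[Horn(1954)]{horn} A.~Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. \emph{Amer. J. Math.}, 76, 1954.
\bibitem[Janson(1997)]{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Johnson et~al.(2023)]{johnson} D.~D. Johnson, A.~El~Hanchi and C.~J. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. \emph{ICLR}, 2023. arXiv:2210.01883.
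\bibitem[Klindt et~al.(2026)]{klindt} D.~Klindt, Y.~LeCun and R.~Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
\bibitem[Li et~al.(2021)]{li} Y.~Li, R.~Pogodin, D.~J. Sutherland and A.~Gretton. Self-supervised learning with kernel dependence maximization. \emph{NeurIPS}, 2021.
\bibitem[Massey and Ruiz(2007)]{massey} P.~Massey and M.~Ruiz. Minimization of convex functionals over frame operators. arXiv:0710.1258, 2007.
\bibitem[van~den Oord et~al.(2018)]{oord} A.~van~den Oord, Y.~Li and O.~Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
\bibitem[Peligrad and Wu(2010)]{peligrad} M.~Peligrad and W.~B. Wu. Central limit theorem for Fourier transforms of stationary processes. \emph{Ann. Probab.}, 38, 2010.
\bibitem[Sprekeler and Wiskott(2011)]{sprekeler} H.~Sprekeler and L.~Wiskott. A theory of slow feature analysis for transformation-based input signals with an application to complex cells. \emph{Neural Computation}, 23:303--335, 2011.
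\bibitem[Torralba and Weiss(2026)]{tw} A.~Torralba and Y.~Weiss. A theory of contrastive learning with natural images. \emph{ICML}, 2026. arXiv:2607.07470.
\bibitem[Viswanath and Anantharam(1999)]{viswanath} P.~Viswanath and V.~Anantharam. Optimal sequences and sum capacity of synchronous CDMA systems. \emph{IEEE Trans. Inform. Theory}, 45, 1999.
\bibitem[Wang and Isola(2020)]{wang} T.~Wang and P.~Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. \emph{ICML}, 2020.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{The InfoNCE Loss of a Sinusoid CNN}\label{app:expand}

Fix a weight matrix $W$ and let $Q=W^TW$, so that $Q_{jj}=p_j$ and $\|Q\|_F=|\lambda|$. Let $\delta\le2$ be any number with
\begin{equation}\label{eq:delta}
\sum_j(\mu-\mu_j)p_j+\|Q\|_F^2\le\delta .
\end{equation}
Since $A\ge t/2$, the left side is $O(F(W))$. Note that $\|W\|_\op\le\|Q\|_F^{1/2}\le\delta^{1/4}$. Put
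\[
f=W\xi,\qquad q=|f|^2-1,\qquad r=y_W-f,
\]
and let $P$ be the orthogonal projection onto $V$, applied to each coordinate.

Constants in this section depend only on $t$. We write $X=O_*(\tau)$ if $\|X\|_\beta\le C_\beta\tau$ for every finite $\beta$. Such bounds multiply, by H\"older's inequality, and are preserved by $T$. By Gaussian hypercontractivity \citep[Chapter~5]{janson}, a polynomial $X$ of degree at most four in jointly Gaussian variables is $O_*(\|X\|_2)$. Minkowski's inequality extends this to vectors with the same constants.

\begin{theorem}\label{thm:est}
We have $f=O_*(1)$, and each of $q$, $r$ and $Tf-\mu f$ is $O_*(\delta^{1/2})$. With $\Gamma=\Cov(f^+\mid v)$,
\begin{align}
r&=-\tfrac12qf+O_*(\delta),\label{eq:r}\\
\|\Gamma\|_\op^{1/2}&=O_*(\delta^{1/4}),\label{eq:Gamma}\\
\|Pr\|_2&=O(\delta^{3/4}),\label{eq:Pr}\\
\big\|(\mu-T)r+\tfrac\mu2(q-Tq)f\big\|_2&=O(\delta^{3/4}).\label{eq:radial}
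\end{align}
\end{theorem}

\begin{proof}
Since $\xi_j^2=1+2\xi_j+2\chi_j$,
\begin{equation}\label{eq:q}
q=2\sum_jp_j(\xi_j+\chi_j)+2\sum_{i<j}Q_{ij}\xi_i\xi_j .
\end{equation}
Thus $\E q=0$ and $\|q\|_2^2\le8\delta$. Also $\|f\|_2=1$ and $\|Tf-\mu f\|_2^2=\sum_j(\mu-\mu_j)^2p_j\le\delta$. Hypercontractivity gives the bounds on these three polynomials.

For all $q\ge-1$ we have $|r+\frac12qf|=|1-(1-\frac q2)\sqrt{1+q}|\le Cq^2$. This gives equation~\ref{eq:r} and the bound on $r$.

By conditional independence, $\Gamma=W\diag(\vartheta_j)W^T$ with $\vartheta_j=\Var(\xi_j^+\mid v)=O_*(1)$. So $\|\Gamma\|_F^2=\sum_{i,j}Q_{ij}^2\vartheta_i\vartheta_j=O_*(\delta)$, which gives equation~\ref{eq:Gamma}.

Next, $P(qf)=W\Xi\xi$ with $\Xi_{ij}=\E[q\xi_i\xi_j]$. By equation~\ref{eq:q}, $\Xi_{jj}=8p_j$ and $\Xi_{ij}=2Q_{ij}$ for $i\ne j$. Hence $\|P(qf)\|_2\le\|W\|_\op\|\Xi\|_F\le8\delta^{3/4}$, which gives equation~\ref{eq:Pr}.

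Finally, since $q$ and $f$ have mean zero,
\[
T(qf)=(Tq)(Tf)+\Cov(q^+,f^+\mid v)-\E[qf].
\]
The first term is $\mu(Tq)f+O_*(\delta)$. The second has length at most $\|\Gamma\|_\op^{1/2}\,\E[(q^+)^2\mid v]^{1/2}=O_*(\delta^{3/4})$. By Bessel's inequality, the third has length at most $\|W\|_\op\|q\|_2=O(\delta^{3/4})$. Together with equation~\ref{eq:r}, this gives equation~\ref{eq:radial}.
\end{proof}

We also need three properties of the convex function $\Psi$ on the cube $|s_i|\le4t$:
\begin{equation}\label{eq:Psi}
\begin{gathered}
\Psi(s)=\tfrac12\Var_\nu(s)+O\Big(\sum_i\nu_i|s_i|^3\Big),\\
|\partial_i\Psi(s)|\le C\nu_i\Big(|s_i|+\sum_j\nu_j|s_j|\Big),\qquad \nabla^2\Psi(s)\preceq C\diag(\nu).
\end{gathered}
\end{equation}
Indeed, the third derivative of $\tau\mapsto\Psi(\tau s)$ is the third central moment of $s$ under $\nu^\tau$. The gradient is $\partial_i\Psi=\nu_i(e^{s_i}/\sum_j\nu_je^{s_j}-1)$, and the Hessian form is the variance under $\nu^1$. Since $\nu^\tau\le e^{8t}\nu$, the constants do not depend on $M$.

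\begin{theorem}\label{thm:expand}
Let $\hat s$ be the vector $s$ for the representation $y_W$. Then $\hat s_i=O_*(\delta^{1/2})$, $\partial_i\Psi(\hat s)=O_*(\nu_i\delta^{1/2})$, $D(y_W)=O(\delta)$, and
\[
L(y_W)=L_0+2t\alpha F(W)+O(\delta^{5/4}).
\]
\end{theorem}

\begin{proof}
Write $\Omega=\sum_{i\ne j}Q_{ij}^2=|\lambda|^2-|p|^2$. Since $(Q^2)_{jj}\le\|Q\|_\op\,p_j$,
\begin{equation}\label{eq:replace}
\sum_{i,j}Q_{ij}^2(\mu-\mu_j)\le\delta^{3/2}.
\end{equation}
So in a sum of $Q_{ij}^2$ times a fixed polynomial in $\mu,\mu_i,\mu_j$, we may replace $\mu_i$ and $\mu_j$ by $\mu$ at a cost of $O(\delta^{3/2})$.

\emph{The term $D$.} We have $D(y_W)=D(f)+2\langle r,(\mu-T)f\rangle+D(r)$, where $D(f)=\sum_j(\mu-\mu_j)p_j$. The coordinates of $(\mu-T)f$ lie in $V$, so the cross term is $O(\delta^{5/4})$ by equation~\ref{eq:Pr}. Equations~\ref{eq:r} and~\ref{eq:radial}, with $|f|^2=1+q$, give $D(r)=\frac\mu4\langle q,q-Tq\rangle+O(\delta^{5/4})$. By equation~\ref{eq:q} and theorem~\ref{thm:gap},
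\[
\langle q,q-Tq\rangle=4\sum_jp_j^2(2-\mu_j-\mu_j^2)+2\sum_{i\ne j}Q_{ij}^2(1-\mu_i\mu_j).
\]
Therefore
\begin{equation}\label{eq:D}
D(y_W)=\sum_j(\mu-\mu_j)p_j+\mu(1-\mu)(2+\mu)|p|^2+\tfrac12\mu(1-\mu^2)\Omega+O(\delta^{5/4}).
\end{equation}

\emph{The term $\Psi$.} The polynomial $f\cdot f^+-\mu$ has mean $-D(f)$ and variance $O(\|Q\|_F^2)$, and $f\cdot f^{(i)}$ has second moment $\|Q\|_F^2$. So both are $O_*(\delta^{1/2})$. Equation~\ref{eq:r} then gives $\hat s_i=2tX_i+O_*(\delta)$, where
\[
X_0=f\cdot f^+-\tfrac\mu2\big(|f|^2+|f^+|^2\big),\qquad X_i=f\cdot f^{(i)}\quad(i\ge1).
\]
This proves the bound on $\hat s_i$, and equation~\ref{eq:Psi} gives the bound on the gradient. For $i\ne j$ we have $\E X_iX_j=0$, because each $f^{(i)}$ has mean zero and is independent of the other views. By equation~\ref{eq:Psi},
\begin{equation}\label{eq:EPsi}
\E\Psi(\hat s)=2t^2\alpha\Big[(1-\alpha)\E X_0^2+(1-\alpha/M)|\lambda|^2\Big]+O(\delta^{3/2}).
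\end{equation}

It remains to compute $\E X_0^2$. We have $\E X_0=-D(f)=O(\delta)$ and $X_0=\sum_jp_jY_j+\sum_{i<j}Q_{ij}Y_{ij}$, where
\[
Y_j=\xi_j\xi_j^+-\tfrac\mu2\big(\xi_j^2+(\xi_j^+)^2\big),\qquad
Y_{ij}=\xi_i\xi_j^++\xi_j\xi_i^+-\mu(\xi_i\xi_j+\xi_i^+\xi_j^+).
\]
These variables are uncorrelated, because the pairs $(\xi_j,\xi_j^+)$ are independent and $Y_{ij}$ averages to zero over either of its two pairs. Their variances are polynomials in $\mu,\mu_i,\mu_j$, determined by
\[
\E\xi_j\xi_j^+=\mu_j,\qquad \E\xi_j^4=9,\qquad \E\xi_j^3\xi_j^+=9\mu_j,\qquad \E(\xi_j\xi_j^+)^2=1+4\mu_j+4\mu_j^2 .
\]
At $\mu_i=\mu_j=\mu$ they are
\begin{align*}
\Var Y_j&=(1+\tfrac12\mu^2)(1+4\mu+4\mu^2)-18\mu^2+\tfrac92\mu^2=(1-\mu)^2(1+6\mu+2\mu^2),\\
\Var Y_{ij}&=2(1+\mu^2)^2-8\mu^2=2(1-\mu^2)^2 .
\end{align*}
By equation~\ref{eq:replace},
\[
\E X_0^2=(1-\mu)^2(1+6\mu+2\mu^2)|p|^2+(1-\mu^2)^2\Omega+O(\delta^{3/2}).
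\]
Substitute equations~\ref{eq:D} and~\ref{eq:EPsi} into theorem~\ref{thm:split} and use $\Omega=|\lambda|^2-|p|^2$. The coefficients of $|\lambda|^2$ and $|p|^2$ are $2t\alpha A$ and $2t\alpha B$, with $A$ and $B$ as in equation~\ref{eq:AB}.
\end{proof}

\section{From Any Encoder to a Sinusoid CNN}

The gap in theorem~\ref{thm:gap} shows only that an encoder with excess loss $\cE$ is within $O(\sqrt\cE)$ of a sinusoid CNN. A perturbation of that size could change the loss by as much as $\cE$ itself. We show that it cannot lower the loss by that much. By equation~\ref{eq:radial}, the gradient of $D$ at $y_W$ is nearly radial apart from a term in $V$, while a perturbation that stays on the sphere is nearly tangential. Constants in this section depend on $t$ and on a lower bound for $\mu-\mu^{3/2}$.

\begin{theorem}\label{thm:lower}
Let $y$ be a representation and $\cE=L(y)-L_0$. Then $\cE\ge0$, and there is a weight matrix $W$ with
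\[
\cE\ge2t\alpha F(W)+c\|y-y_W\|_2^2-C\cE^{5/4},\qquad |\lambda(\Sigma_y)-\lambda(W)|\le C\cE,
\]
where $c>0$. If $y$ depends only on $\theta$ and on $K$ of the coefficients $z^F[k_j]$, then $W$ can be taken to have at most $K$ nonzero columns.
\end{theorem}

\begin{proof}
\emph{Choice of $W$.} Write $y=W_0\xi+R$ with $PR=0$. Then $\|W_0\|_F^2+\|R\|_2^2=1$ and $\Sigma_y=W_0W_0^T+\Cov(R)$. By theorem~\ref{thm:gap},
\[
D(y)\ge\sum_j(\mu-\mu_j)|(W_0)_j|^2+(\mu-\mu^{3/2})\|R\|_2^2 .
\]
Since $\|\Sigma_y\|_F\ge\|W_0W_0^T\|_F$, theorem~\ref{thm:split} gives $\cE\ge0$ and
\[
\sum_j(\mu-\mu_j)|(W_0)_j|^2+\|R\|_2^2+\|W_0^TW_0\|_F^2\le C\cE .
\]
If $\cE$ exceeds a fixed small constant, the theorem holds for every $W$ once $C$ is large, because $F$ and the two distances are bounded. Otherwise $\|W_0\|_F^2\ge\frac12$, and $W=W_0/\|W_0\|_F$ satisfies equation~\ref{eq:delta} with $\delta=C\cE\le1$.

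Column $j$ of $W_0$ is $\E[y\xi_j]$, which vanishes if $y$ is independent of $\xi_j$. This proves the last claim. Also $\|\Sigma_y-WW^T\|_F\le2\|R\|_2^2$, so the bound on eigenvalues follows from the Hoffman--Wielandt inequality.

\emph{The perturbation is nearly tangential.} In the notation of appendix~\ref{app:expand}, let
\[
e=y-y_W=(\|W_0\|_F-1)f+R-r .
\]
Then $\|e\|_2=O(\delta^{1/2})$, and $\|Pe\|_2=O(\delta^{3/4})$ by equation~\ref{eq:Pr}. Both $y$ and $y_W$ are unit vectors, so $|e|\le2$ and $e\cdot y_W=-\frac12|e|^2$. By H\"older's inequality, $\|e\cdot X\|_{4/3}\le\|e\|_2\|X\|_4$ for any $X$. Using $\E|e|^{8/3}\le2^{2/3}\|e\|_2^2$ and $f=y_W-r$, we obtain
\begin{equation}\label{eq:tangent}
\big\||e|^2\big\|_{4/3}=O(\delta^{3/4}),\qquad \|e\cdot f\|_{4/3}=O(\delta^{3/4}).
\end{equation}

\emph{The term $D$.} By equation~\ref{eq:radial},
\[
\langle e,(\mu-T)y_W\rangle=\langle Pe,(\mu-T)f\rangle-\tfrac\mu2\E\big[(q-Tq)\,e\cdot f\big]+O(\delta^{5/4}).
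\]
The first term is $O(\delta^{3/4}\delta^{1/2})$. So is the second, by equation~\ref{eq:tangent} and $\|q-Tq\|_4=O(\delta^{1/2})$. Theorem~\ref{thm:gap} gives $D(e)\ge(\mu-\mu^{3/2})(\|e\|_2^2-\|Pe\|_2^2)$. Expanding $D(y_W+e)$, we get
\begin{equation}\label{eq:Dlower}
D(y)\ge D(y_W)+(\mu-\mu^{3/2})\|e\|_2^2-C\delta^{5/4}.
\end{equation}

\emph{The term $\Psi$.} We claim that $\|s_i-\hat s_i\|_{4/3}=O(\delta^{3/4})$ for every $i$. For the positive pair,
\[
(s_0-\hat s_0)/2t=e\cdot y_W^++y_W\cdot e^++e\cdot e^+ .
\]
The last term is at most $\frac12(|e|^2+|e^+|^2)$ in absolute value, so equation~\ref{eq:tangent} covers it. The first two terms have the same law, and
\[
e\cdot y_W^+=\mu\,e\cdot f+e\cdot(Tf-\mu f+r^+)+e\cdot(f^+-Tf).
\]
In $L^{4/3}$ the first summand is $O(\delta^{3/4})$ and the second is $O(\delta)$. Given $v$, the third has second moment at most $|e|^2\|\Gamma\|_\op$. By equation~\ref{eq:Gamma}, its $L^{4/3}$ norm is at most $\|e\|_2\,\big\|\|\Gamma\|_\op^{1/2}\big\|_4=O(\delta^{3/4})$.

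For a negative pair the same expansion applies. Now $e\cdot y_W^{(i)}=e\cdot f^{(i)}+e\cdot r^{(i)}$, and independence gives $\|e\cdot f^{(i)}\|_2\le\|W\|_\op\|e\|_2=O(\delta^{3/4})$. This proves the claim.

By the convexity of $\Psi$ and the gradient bound in theorem~\ref{thm:expand},
\begin{equation}\label{eq:Psilower}
\E\Psi(s)\ge\E\Psi(\hat s)-\sum_i\|\partial_i\Psi(\hat s)\|_4\,\|s_i-\hat s_i\|_{4/3}\ge\E\Psi(\hat s)-C\delta^{5/4}.
\end{equation}
Theorem~\ref{thm:split} with equations~\ref{eq:Dlower} and~\ref{eq:Psilower} gives $L(y)\ge L(y_W)+c\|e\|_2^2-C\delta^{5/4}$. Theorem~\ref{thm:expand} completes the proof.
\end{proof}

\section{Jitter and Blur}

Changing the signs of the columns of $W$ does not change $p$, $\lambda$ or $F$. We use this freedom to keep errors at different frequencies from adding up.

\begin{theorem}\label{thm:blur}
Let $W$ be a weight matrix whose columns vanish outside $J$, and write $F=F(W)$. After a suitable change of the signs of its columns,
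\[
L(\tilde y_W)\le L_0+2t\alpha F+C\big(F^{5/4}+\sqrt{F\zeta}+\zeta\big),
\]
where $C$ depends only on $t$.
\end{theorem}

\begin{proof}
Take equality in equation~\ref{eq:delta}, so that $\delta=O(F)$. Brightness affects only the zero frequency, so $\phi_j=a^2\kappa(1+\varepsilon_j)I_j$ for $j\in J$. Hence
\[
\frac{\phi_j-\bar\phi}{a^2\kappa}=\xi_j+d_j,\qquad d_j=\varepsilon_jI_j-\frac1{|J|}\sum_{i\in J}(\xi_i+\varepsilon_iI_i).
\]
The blur is independent of $z$, $\E I_j^2=2$, and the $\xi_i$ are orthonormal. So $\E d_j^2\le12\zeta$. Put $d_j=0$ outside $J$. The average of $\E|Wd|^2$ over uniformly random column signs is $\sum_jp_j\E d_j^2\le12\zeta$. Fix signs for which $\E|Wd|^2\le12\zeta$.

Since $\tilde y_W$ is the normalization of $f+Wd$, the difference $e=\tilde y_W-y_W$ satisfies $|e|\le\min\{2,\,2|Wd|/|f|\}$. Also $\Pr(|f|<\frac12)\le C\,\E q^4=O(\delta^2)$. Therefore $\|e\|_2^2\le C(\zeta+\delta^2)$.

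The form $D$ is nonnegative and $D(e)\le\|e\|_2^2$, so $D(\tilde y_W)\le\big(D(y_W)^{1/2}+\|e\|_2\big)^2$. The vector $s$ of $\tilde y_W$ satisfies $\|s_i-\hat s_i\|_2\le4t\|e\|_2$. Taylor's formula for $\Psi$, with equation~\ref{eq:Psi} and the bounds in theorem~\ref{thm:expand}, now gives
\[
L(\tilde y_W)\le L(y_W)+C\big(\delta^{1/2}\|e\|_2+\|e\|_2^2\big).
\]
The expansion of $L(y_W)$ in theorem~\ref{thm:expand} completes the proof.
\end{proof}

\section{Large Images}\label{app:large}

\begin{proof}[Proof of theorem~\ref{thm:large}]
As $n\to\infty$, $\mu$ tends to $\mu_\infty=\big(G(0)/(G(0)+\sigma^2)\big)^2\in(0,1)$. So the earlier constants are uniform for large $n$, and $A$ and $B$ are bounded above and below.

(a) Let $J$ index $K^2$ fixed nonzero frequencies, distinct up to sign, and divide it into $K$ blocks of size $K$. Let row $i$ of $W$ have entries $\pm1/K$ on block $i$ and zeros elsewhere. Then $|\lambda|^2=1/K$ and $|p|^2=1/K^2$. Since $\mu-\mu_j\to0$ on $J$, we have $F(W)=A/K+B/K^2+o(1)$. Take $\kappa=1$. On $J$ we have $|H(k_j)|\le1$ and $H(k_j)\to1$ almost surely, so $\zeta\to K^{-2}$. Theorem~\ref{thm:blur} gives the upper bound for the Gaussian dataset.

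On any dataset, $\tilde y_W$ is a function of the variables $|H(k_j)|^2I_j$, $j\in J$. The noise is Gaussian and stationary, so the shifts do not affect the joint law of these variables over the $M+2$ views. This law has the same limit for every regular dataset. For each of the finitely many sign patterns, the integrand of $L$ is a bounded function of these variables, continuous outside a null set of the limit law. Hence the loss on a regular dataset differs from the loss on the Gaussian one by $o(1)$.

Every weight matrix has $F(W)\ge A/K$, and $F(W)\ge(A+B)/K$ if it has at most $K$ nonzero columns. The two lower bounds follow from theorem~\ref{thm:lower}, as in the proof of theorem~\ref{thm:main}(a).

(b) Let $\omega_j=2\pi k_j/n\in[-\pi,\pi]^2$. The assumption on $G$ and a count of lattice points give
\[
\mu_\infty-\mu_j\asymp|\omega_j|^2\asymp j/n^2 .
\]
Let $N$ be the number of positive $p_j^*$. By equation~\ref{eq:water}, $p_j^*$ is a continuous function of $\mu_j$ whose slope, where it is positive, lies between $1/(2A+2B)$ and $1/(2B)$. If $N$ exceeds a constant, then
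\[
1\ge\sum_{j\le N}\frac{\mu_j-\mu_N}{2A+2B}\ge c\,\frac{N^2}{n^2},
\]
where we keep only the $j$ below a small multiple of $N$. So $N=O(n)$, and in particular $N<m$. Then $1\le N(\mu_1-\mu_{N+1})/(2B)\le CN^2/n^2$, so $N\asymp n$.

It follows that $\Delta\ge A/K+B/N\ge c(1/K+1/n)$. A diagonal $W$ with $\min\{K,n\}$ equal entries gives the matching upper bound.

Take $J=\{1,\dots,\lceil n^{4/3}\rceil\}$, which contains $\{1,\dots,N\}$ for large $n$, and take $\kappa=1$. For $j\in J$,
\[
|\varepsilon_j|=\sum_{\tau,\tau'}h[\tau]h[\tau']\big(1-\cos(\omega_j\cdot(\tau-\tau'))\big)\le C|\omega_j|^2\le Cn^{-2/3}.
\]
Hence $\zeta=O(n^{-4/3})=O(\Delta^{4/3})$ and $\sqrt{\Delta\zeta}=O(\Delta^{7/6})$. Parts (a) and (b) of theorem~\ref{thm:main} finish the proof.
\end{proof}

\end{document}
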